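# How many markets does it take to collude? Social aspiration learning in Cournot games with continuous output

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study win-stay, lose-switch learning in $k$ identical Cournot markets with fixed membership and $n\ge2$ firms each. A firm that earns less than the average of all $nk$ firms, or that trembles, draws a new output uniformly between zero and the Walrasian quantity. On a finite grid, vanishing trembles are known to select the Walrasian state if $k=1$ and collusion in every market if $k\ge2$. We show that both predictions fail on the interval. Demand is assumed smooth, and price and marginal revenue have negative slope. If $k=1$, then $n-1$ firms become Walrasian and the remaining output is uniformly distributed. If $k\ge2$, exactly $\min\{k,r\}$ markets fail to collude. Here $r=2n-1$ if marginal cost is constant, and $r=1+\lceil\log_2n\rceil$ if it has positive slope.

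**Keywords** Cournot competition · Aspiration learning · Social comparison · Collusion · Stochastic stability

**JEL Classification** C73 · D83 · L13

## 1 Introduction

What satisficing firms learn in Cournot games depends on whom they compare themselves with. Under the win-stay, lose-switch rule (WS-LS hereafter), a firm keeps its output while its profit reaches an aspiration level, and experiments otherwise. Dixon (2000) and Oechssler (2002) find that collusion emerges when the aspiration level is the average profit of an industry made up of several markets. Fatas et al. (2024) find that the average profit of the firm's own market selects the Walrasian state, as imitation does in Vega-Redondo (1997).

The evidence in Fatas et al. (2024) treats these predictions unequally. Prices do fall under the market benchmark. In their industries of three triopolies, however, subjects do not collude, and simulated firms drift towards collusion only when trembles are very rare. This raises a question: how many markets must the benchmark contain before it produces collusion? Stochastic stability on a grid says that two are enough. That answer rests on exact ties, since only a tie among all firms leaves nobody below average. When output is continuous, somebody is always experimenting.

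In this paper, we answer the question for continuous output. We keep markets fixed, let experiments be uniform between zero and the Walrasian quantity, and assume smooth demand with downward-sloping price and marginal revenue. As trembles vanish, an industry of at most $r$ markets (and at least two) has no colluding market. In a larger industry, all but exactly $r$ markets collude. The number $r$ does not depend on demand. With $n$ firms per market it is $2n-1$ for linear costs, and it drops to $1+\lceil\log_2n\rceil$ for costs with any positive curvature. Under the market benchmark, all firms but one become Walrasian. Thus in a small industry the competitive prediction loses one firm, whereas the collusive prediction disappears.

A heuristic count explains the linear case. A random profile gives all firms in a market profits at most $x$ below the collusive level with probability of order $x^{n-1/2}$. Such a market is disturbed only when the average profits of the other $k-1$ markets are all within $O(x)$ of that level. For random profiles this has probability of order $x^{(k-1)/2}$. Entry keeps up with exit when $k\ge2n$. The proof must deal with the fact that markets are neither independent nor uniformly distributed, and with the exact balance of exponents at the threshold.

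Several other papers are related. Palomino and Vega-Redondo (1999) and Posch (2001) study social aspirations under random matching in $2\times2$ games. Newton (2015) shows that stochastic stability on a continuum can differ from that on its discretizations. Convergence of all points but one occurs in the beauty contest processes of Grinfeld et al. (2015) and Kennerberg and Volkov (2020). There, one point is resampled per period by definition, while here the number of experimenting firms is endogenous. Weighing the chance of entering a state against the time spent in it is the basic idea of trap models (Bouchaud 1992). In our model the escape times are generated by the other markets and must be determined jointly.

Section 2 presents the convergence theorems. Section 3 proves the waiting time estimates behind them, and Sect. 4 concludes.

## 2 Convergence theorems

There are $k$ markets with $n\ge2$ firms each, and firms never change market. A firm producing $q$ in a market with total output $Q$ earns $qp(Q)-c(q)$. As in Fatas et al. (2024), output is capped at the Walrasian quantity $q^w$, defined by $p(nq^w)=c'(q^w)$. We normalize $q^w=1$ and assume throughout:

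- **(A1)** $p$ is $C^2$ on $[0,n]$, with $p'<0$ and $(Qp(Q))''<0$.
- **(A2)** $c$ is $C^2$ on $[0,1]$, and either $c''\equiv0$ or $c''>0$ everywhere.

The aspiration level is the current average profit of all $nk$ firms. So $k=1$ is the market benchmark and $k\ge2$ is the industry benchmark. A firm is *dissatisfied* if it earns strictly less than this level. In the next period a firm redraws its output uniformly on $[0,1]$ if it is dissatisfied or if it trembles, which it does with probability $\varepsilon$. Otherwise it keeps its output. All draws and trembles are independent.

For $\varepsilon\in(0,1/2]$ all firms occasionally tremble together. Hence there is a unique stationary distribution $\mu_\varepsilon$, and it is absolutely continuous.

If outputs in a market are not all equal, the price exceeds $c'(1)$, so profits are strictly ranked by output. In particular, whenever a market has a dissatisfied firm, its smallest firm is dissatisfied. Call a state *live* if some firm is dissatisfied. Any redraw leads almost surely to a live state, so we consider only live states.

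### 2.1 Market aspiration level: all firms but one become Walrasian

**Proposition 1** *Let $k=1$. As $\varepsilon\to0$, $\mu_\varepsilon$ converges weakly to the distribution in which one firm, chosen uniformly, has a uniform output and the others produce $q^w$.*

**Proof** Write $y_i=1-q_i$. At the current price, let $f(y)$ be the profit lost by producing $1-y$ instead of $1$. This function is convex and nondecreasing, with $f(0)=0$. Firm $i$ is dissatisfied if and only if $f(y_i)>\frac1n\sum_jf(y_j)$. If some rival has $y_j\ge ny_i$, then $f(y_j)\ge nf(y_i)$, and so firm $i$ is satisfied.

Fix $\eta\in(0,1)$ and consider the stationary process. Let $E_i$ be the event that, in a given period, firm $i$ redraws and some rival either redraws too or keeps an output with $y_j>\eta$. This event is determined before the new outputs are drawn.

Suppose $E_i$ occurs and firm $i$ draws $y_i=y\le\eta/2n$. It is then satisfied with probability at least $1/2$. Whenever it is satisfied, some rival is dissatisfied and redraws. So it keeps its output and is satisfied again with probability at least $1-\varepsilon-ny$. It therefore holds this output for at least $1/(2\varepsilon+2ny)$ periods on average. Since different holding intervals are disjoint, stationarity gives
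$$1\ge \Pr(E_i)\int_0^{\eta/2n}\frac{dy}{2(\varepsilon+ny)}=\frac{\Pr(E_i)}{2n}\log\Big(1+\frac{\eta}{2\varepsilon}\Big).$$

Thus $\Pr(\bigcup_iE_i)\to0$. Outside this event exactly one firm redraws, its draw is uniform, and all other outputs are within $\eta$ of $1$. The claim follows because $\eta$ is arbitrary and $\mu_\varepsilon$ is symmetric. ∎

The first step is a quantitative form of the observation that the Walrasian output never earns less than the market average (Morales and Fernandez-de-Cordoba 2012). With $p=120-Q$, zero costs and three firms, the limiting price is uniform on $[0,40]$, although the Walrasian price is $0$.

### 2.2 Industry aspiration level: all markets but $r$ collude

The collusive output $q^c$ maximizes $\phi(q)=qp(nq)-c(q)$. Since $\phi''<0$ and $\phi'(0)>0>\phi'(1)$, it is unique and interior. A market *colludes* if all its firms produce $q^c$. Define
$$r=\begin{cases}2n-1&\text{if }c''\equiv0,\\ 1+\lceil\log_2n\rceil&\text{if }c''>0.\end{cases}$$

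**Proposition 2** *Let $k\ge2$, and let $\mu$ be any weak limit point of $\mu_\varepsilon$ as $\varepsilon\to0$. Under $\mu$, exactly $\min\{k,r\}$ markets do not collude, almost surely. Conditional on not colluding, a market's total output has an absolutely continuous distribution.*

The proof requires some notation. We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds whose constants depend only on $n,k,p,c$. For a market with profits $\pi_1,\dots,\pi_n$, define the average and the largest shortfall from collusive profit:
$$T=\phi(q^c)-\tfrac1n\textstyle\sum_i\pi_i,\qquad M=\phi(q^c)-\min_i\pi_i .$$
We choose the unit of money so that $0\le T\le M\le1$. Put $\gamma=0$ if $c''\equiv0$, and $\gamma=1/2$ otherwise. Let $\bar q$ be the market's mean output, $u=\bar q-q^c$ and $v=(q_i-\bar q)_i$. Then
$$T\asymp u^2+\gamma|v|^2,\qquad M\asymp u^2+|v|. \tag{1}$$

The first estimate follows from $T=\phi(q^c)-\phi(\bar q)+\frac1n\sum_ic(q_i)-c(\bar q)$. For the second, note that $M-T\asymp\int_{\min q_i}^{\max q_i}(p(Q)-c'(s))\,ds$. This is always $\lesssim|v|$. It is $\gtrsim|v|$ unless $\bar q>(1+q^c)/2$, in which case $u^2\gtrsim1$.

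By (1), for $x,y\in(0,1]$ and $x\le z\le x^\gamma$,
$$\begin{gathered}\operatorname{vol}\{M\le y\}\asymp y^{n-1/2},\qquad \operatorname{vol}\{T\le x\}\lesssim x^{1/2+\gamma(n-1)},\\ \operatorname{vol}\{T<x,\ M\le z\}\gtrsim x^{1/2}z^{n-1}.\end{gathered}\tag{2}$$
A market *moves* when at least one of its firms redraws. Given the past and the set of redrawing firms, its new total output has density at most $1$. Hence
$$\Pr(\text{a given move lands in }\{T\le x\})\lesssim x^{1/2}. \tag{3}$$

Let $A$ be the mean of $T$ over the $k$ markets, which is the shortfall of the aspiration level. Without trembles, a market moves in period $t+1$ if and only if $M>A$ in period $t$. Define
$$\tau(x)=\min\{t\ge0:A(t)<x\}.$$
A market that starts with $M\le x$ then stays put through period $\tau(x)$. One that starts with $M\ge x$ moves by period $\tau(x)+1$.

Finally, set $h_0=0$ and
$$h_{j+1}=h_j+\tfrac12+\gamma(n-1-h_j). \tag{4}$$
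Thus $h_j=j/2$ if $\gamma=0$, and $h_j=n(1-2^{-j})$ if $\gamma=1/2$. In both cases
$$h_{r-2}<n-1\le h_{r-1}<n-\tfrac12 .$$
The following estimates are proved in Sect. 3.

**Proposition 3** *Let $k\ge2$, $\varepsilon=0$ and $x\in(0,1]$, and start from a live state.*

**(U$_j$)** *For $0\le j\le r-1$: if at most $j$ markets have $M>x$, then $E\tau(x)\lesssim x^{-h_j}$.*

**(L$_j$)** *For $1\le j\le r$: if at least $j$ markets have $T\ge kx$, then*
$$\Pr(\tau(x)\le t)\lesssim x^{1/2}+t\cdot\begin{cases}x^{h_j}&\text{if }j<r,\\ x^{n-1/2}\log(2/x)&\text{if }j=r.\end{cases}$$

We also use the following lemma, proved in Sect. 3.1. A market is *wiped out* when all its firms are dissatisfied.

**Lemma 1** *Let $k\ge2$ and $\varepsilon=0$. For each $\eta>0$ there are positive constants $C_\eta,L,\theta,b$ such that, from every live state:*

*(i) $E\tau(\eta)\le C_\eta$;*

*(ii) with probability at least $b$, there is a period $t\le L$ in which some market is wiped out and every market that started with $M>\eta$ has $T\ge\theta$.*

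**Proof of Proposition 2** We work with the stationary process. A *spell* of a market runs from one of its moves until just before the next. The probability of an event equals the rate at which spells start times the expected number of periods per spell in which the event holds. Put $\bar r=\min\{k,r\}$ and $h=h_{\bar r-1}$.

*Step 1: at least $\bar r$ markets do not collude.* Periods containing a tremble occur independently, with probability $\asymp\varepsilon$. Between them the process is unperturbed. By (3) and Lemma 2(ii) in Sect. 3.2, the spells of market $m$ with $M_m\le y$ therefore start at rate
$$\lesssim\varepsilon y^{1/2}+y^{n-1/2}.$$

Call $m$ *exposed* if at most $\bar r-1$ markets have $M>M_m$. Consider a spell with $M_m\in(y/2,y]$. From an exposed period, (U$_{\bar r-1}$) at level $M_m$ shows that the expected time until $m$ moves or somebody trembles is $\lesssim y^{-h}$. A period with a tremble involves $m$ with probability at least $1/k$. So each such wait ends the spell with probability at least $1/k$, and the spell contains $\lesssim y^{-h}$ exposed periods on average. Its expected length is also at most $1/\varepsilon$.

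If fewer than $\bar r$ markets have $M>\delta$, some market with $M\le\delta$ is exposed. Summing over $y=\delta,\delta/2,\dots$ gives, uniformly in $\varepsilon$,
$$\mu_\varepsilon(\text{fewer than }\bar r\text{ markets have }M>\delta)\lesssim\delta^{1/2}+\delta^{n-1/2-h}.$$
The set where more than $k-\bar r$ markets have $M<\delta$ is open, so the same bound applies to its $\mu$-measure. Now let $\delta\to0$.

*Step 2: at most $r$ markets do not collude.* Let $k>r$, and let $G$ be the open set where at least $r+1$ markets have $M>\eta$. In this step constants may depend on $\eta$. By (2) there is $\lambda\in(0,1)$ such that, with $y_l=\lambda^l$, the disjoint sets $B_l=\{y_{l+1}<M\le y_l\}$ have volume $\gtrsim y_l^{n-1/2}$.

An *$l$-arrival* occurs when a market lands in $B_l$ while at least $r$ others have $T\ge ky_l$. Starting from $G$, suppose nobody trembles for $L+1$ periods and the event in Lemma 1(ii) occurs. The wiped-out market then lands in $B_l$ with probability $\operatorname{vol}B_l$. Independently, by (3), at least $r$ others keep $T\ge ky_l$ with probability at least $1/2$, provided $l$ exceeds some $l_0$. So $l$-arrivals occur at rate $\gtrsim\mu_\varepsilon(G)y_l^{n-1/2}$.

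Let $t_l=\lfloor a\,y_l^{-(n-1/2)}/l\rfloor$, with $a>0$ small and $l_0$ large. By (L$_r$), the spell begun at an $l$-arrival lasts more than $t_l$ periods with probability at least $1/2$, as long as $nk\varepsilon t_l\le1/4$. That condition holds for $l\le a'\log(1/\varepsilon)$, for some $a'>0$. For these $l>l_0$, the expected number of markets in $B_l$ is $\gtrsim\mu_\varepsilon(G)/l$.

These expectations sum to at most $k$. Hence, for small $\varepsilon$,
$$\mu_\varepsilon(G)\lesssim\frac1{\log\log(1/\varepsilon)}.$$
It follows that $\mu(G)=0$ for every $\eta>0$.

*Step 3: absolute continuity.* By Lemma 1(i) and the argument of Step 1, spells with $M_m>\eta$ have expected length at most $k(C_\eta+1)$. Spells with total output $Q_m$ in an open set $O$ start at rate at most $|O|$. Thus $\mu_\varepsilon(Q_m\in O,\ M_m>\eta)\le k(C_\eta+1)|O|$. The event is open, so the bound passes to $\mu$. As $\eta>0$ is arbitrary, the claim follows. ∎

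Three remarks are in order. First, for $2\le k\le r$ no price has positive limiting probability, whether collusive, Cournot-Nash or Walrasian. With triopolies, collusion first appears at six markets under linear costs and at four when $c''>0$.

Second, the colluding share $1-r/k$ tends to one as the industry grows. This agrees with Dixon's result for a continuum of markets.

Third, the two values of $r$ come from the first estimate in (1). With linear costs, a market can have nearly collusive average profit and very unequal profits, and then it soon moves again. With $c''>0$, high average profit forces nearly equal outputs. Such a market rests for a while, which gives the others time to join it.

## 3 Waiting times for high aspiration levels

Throughout this section $k\ge2$ and $\varepsilon=0$. We prove Proposition 3 in the order U$_0$, L$_1$, U$_1$, …, U$_{r-1}$, L$_r$. Statement (U$_0$) is immediate, since in a live state $A$ is smaller than the largest $M$.

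### 3.1 Restarting a market

**Proof of Lemma 1** Let $N=nk$. We first show that some market is wiped out within $N+1$ periods, with probability bounded away from zero.

Let $\pi^w$ be the Walrasian profit. At the Walrasian profile, each partial derivative of a market's average profit equals $p'(n)<0$. So there are $\beta,a>0$ such that average profit is at least $\pi^w+a$ at every profile in $[1-2\beta,1]^n$ with some output at most $1-\beta$. Take $0<\omega<a/(k(2N+1))$. Choose $0<\beta'<\beta$ so that all profits are within $\omega$ of $\pi^w$ on $J^n$, where $J=[1-\beta',1]$.

Let dissatisfied firms draw in $J$ until all dissatisfied firms already have outputs in $J$. This takes at most $N$ periods. At that point every market with a dissatisfied firm lies in $J^n$, because its smallest firm is dissatisfied. The least profitable firm is dissatisfied, so all profits are at least $\pi^w-\omega$.

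If the aspiration level exceeds $\pi^w+\omega$, those markets are wiped out. If not, all profits are at most $\pi^w+2N\omega$. In that case let the dissatisfied firms of one market draw in $[1-2\beta,1-\beta]$, and the other dissatisfied firms in $J$. The aspiration level rises to at least $\pi^w+a/k-\omega>\pi^w+2N\omega$, which wipes out every other market. The prescribed draws have probability at least $(\beta')^{N(N+1)}$.

(i) A market wiped out before $\tau(\eta)$ has $M>\eta$, and it lands in $\{M\le\eta\}$ with a fixed positive probability. Markets in that set stay there through $\tau(\eta)$. After at most $k$ such rounds, $\tau(\eta)$ has arrived. So $\Pr(\tau(\eta)\le k(N+2))$ is bounded below uniformly over live states, which gives (i).

(ii) Let $L=(k+1)(N+2)$. With probability at least some $2b>0$, we have $\tau(\eta)\le k(N+2)$ and some market is wiped out in a period between $\tau(\eta)+1$ and $L$. By then every market that started with $M>\eta$ has moved. By (3), for small $\theta$, the probability that any move up to period $L$ lands in $\{T<\theta\}$ is at most $b$. ∎

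### 3.2 How often a market lands near collusion

A move may change only one output, so (2) does not apply to single moves. We therefore group moves into blocks, using the card-stack device of Diaconis and Fulton (1991).

Give each market an independent sequence of cards, each uniform on $[0,1]^n$. When the market moves it turns its next card, and each dissatisfied firm $i$ adopts entry $i$. Call a number *high* if it exceeds $(1+q^c)/2$. Divide the cards into consecutive packets of $n$, and end a *block* after each packet whose entries are all high.

Blocks are independent and identically distributed, and their length $\ell$ has a geometric tail. Every move replaces the smallest output, so all outputs are high at the end of a block. A market makes an *opening* when it turns the first card of any block after its first.

Consider a block opened at a profile $w$, whose outputs are all high. A *candidate* is a profile whose $i$th output is either $w_i$ or entry $i$ of a card in the block, with at least one output taken from a card. Every profile visited during the block is a candidate. Let $T_*$ and $M_*$ be the minima of $T$ and $M$ over candidates.

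**Lemma 2** *Let $x,y\in(0,1]$.*

*(i) Uniformly in $w$,*
$$E\big[\ell^r\,\mathbf 1\{T_*\le kx,\ M_*\le y\}\big]\lesssim x^{1/2}\min\{y,x^\gamma\}^{n-1}.$$

*(ii) For any initial state and stopping time $\sigma$, the expected number of moves up to period $\sigma$ that land in $\{M\le y\}$ is $\lesssim y^{1/2}+y^{n-1/2}E\sigma$.*

**Proof** (i) Given $\ell$, the packets are independent, each conditioned on an event of fixed positive probability. So any $2n$ entries have a bounded joint density. There are at most $(\ell+1)^{2n}$ pairs of candidates. It therefore suffices to bound $\Pr(T(q)\le kx,\ M(q')\le y)$ for one pair $q,q'$ built from independent uniform entries, some of which may be shared.

The first event alone has probability $\lesssim x^{1/2+\gamma(n-1)}$. For $\gamma=0$ this follows from (3). For $\gamma=1/2$ it follows from (2), because a high output keeps $T$ bounded away from zero.

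It remains to obtain the bound $x^{1/2}y^{n-1}$, and we may take $y$ small. Then $q'$ can use no coordinate of $w$. Take as variables one entry $e$ of $q'$ and the differences between the other entries and $e$. By (1), $M(q')\le y$ confines $n-1$ differences to intervals of length $O(y)$. Given all differences, the total output of $q$ is affine in $e$ with slope at least $1$. So $T(q)\le kx$ confines $e$ to an interval of length $O(x^{1/2})$.

(ii) First blocks have bounded expected length, and whether the next card belongs to a first block is determined by the past. By (3), they contribute $\lesssim y^{1/2}$ expected landings in $\{T\le y\}$, a set that contains $\{M\le y\}$.

The expected number of openings up to $\sigma$ is at most $kE\sigma$. Each opened block is independent of the past. By (2) and the density bound above, it has $\lesssim y^{n-1/2}$ candidates with $M\le y$ on average. ∎

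Call an opened block *good* if $T_*\le kx$, and define
$$I_i=\sup_wE\big[\ell^r\,\mathbf 1\{\text{good}\}\,(M_*\vee x)^{-h_i}\big].$$
By Lemma 2(i), $I_i\lesssim x^{1/2}\sum_yy^{-h_i}\min\{y,x^\gamma\}^{n-1}$, where $y$ runs over the numbers $x,2x,4x,\dots$ below $2$.

If $0<h_i<n-1$, the terms decay geometrically on both sides of $y=x^\gamma$. If $h_i\ge n-1$, each term is at most $x^{n-1-h_i}$. For $i=0$ we use Lemma 2(i) directly with $y=1$. Together with (4), this gives
$$I_i\lesssim x^{h_{i+1}-h_i}\quad(i\le r-2),\qquad I_{r-1}\lesssim x^{n-1/2-h_{r-1}}\log(2/x). \tag{5}$$

### 3.3 Lower bounds on waiting times

**Lemma 3** *For $1\le j\le r$, statements (U$_0$), …, (U$_{j-1}$) imply (L$_j$).*

**Proof** Within a period, let markets turn their cards in a fixed order, so that openings are totally ordered. For a list $m_1,\dots,m_j$ of distinct markets, an *$i$-chain* is a sequence $o_1<\dots<o_i$ of openings of good blocks by $m_1,\dots,m_i$ such that:

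- $o_1$ occurs by period $t$, and $o_i$ occurs by period $\tau(x)$;
- up to $o_i$, no unlisted market makes an opening after $o_1$, and no $m_l$ with $l\le i$ makes one after $o_l$.

Suppose $\tau(x)\le t$. In period $\tau(x)$ all markets have $T<kx$, so at least $j$ markets have landed in that set. As in Lemma 2(ii), the probability that a first block produces such a landing is $\lesssim x^{1/2}$. Otherwise at least $j$ markets have made an opening. Take the latest opening of each such market by period $\tau(x)$. The $j$ most recent of these form a $j$-chain for some list. It thus suffices to bound the expected number of $j$-chains for a fixed list.

Give an $i$-chain the weight $\Lambda^{j-i}(M_*\vee x)^{-h_{j-i}}$. Here $M_*$ refers to the block opened at $o_i$. The number $\Lambda$ is one, plus the lengths of the chain's $i$ blocks, plus the number of cards left at $o_1$ in the current blocks of the unlisted markets. (A market's current block is that of the last card it turned, or its first block if it has turned none.)

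Let $W_i$ be the expected total weight of all $i$-chains, so that $W_j$ is the expected number of $j$-chains. Numbers of remaining cards have geometric tails and are independent of a newly opened block. Hence $W_1\lesssim tI_{j-1}$. We claim that, for $i<j$,
$$W_{i+1}\lesssim W_i\,I_{j-i-1}. \tag{6}$$

Consider an $i$-chain. Call $m_1,\dots,m_i$ and the unlisted markets *committed*. Condition on the history up to $o_i$ and on the entire current blocks of the committed markets. This determines the chain and its weight, and leaves all other cards independent and uniform. An extension of the chain must occur in the window that closes at $\tau(x)$ or at the next opening by a committed market, whichever comes first.

At the end of any period in this window, let $y$ be the maximum of $x$ and the committed markets' values of $M$. Then $y\ge M_*\vee x$, and at most $j-i$ markets have $M>y$. No committed market moves until $A<y$, so the conditioning does not affect the time this takes. By (U$_{j-i}$), its expectation is $\lesssim(M_*\vee x)^{-h_{j-i}}$.

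Once $A<y$, either $\tau(x)$ has arrived or a committed market turns a card in the next period. The window closes after at most $\Lambda$ such rounds. Its expected number of periods is therefore $\lesssim\Lambda(M_*\vee x)^{-h_{j-i}}$.

Market $m_{i+1}$ makes at most one opening per period. Each block it opens is independent of what has been revealed, and raises $\Lambda$ to $\Lambda+\ell\le2\Lambda\ell$. So each opening in the window contributes expected weight $\lesssim\Lambda^{j-i-1}I_{j-i-1}$. Multiplying by the expected length of the window and summing over $i$-chains proves (6).

Hence $W_j\lesssim tI_0\cdots I_{j-1}$, and (5) gives (L$_j$). ∎

### 3.4 Upper bounds on waiting times

Fix a level $x$, and let $F$ be the set of markets that start with $M>x$. Let $\zeta$ be the first period in which $A<x$ or some market in $F$ has $M\le x$. A period $t<\zeta$ is *ready* if all markets in $F$ have $T\ge\theta$ and one of them is wiped out. Let $R$ be the number of ready periods.

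**Lemma 4** *Let $|F|=i$ with $1\le i\le r-1$, and assume (U$_{i-1}$). For all sufficiently small $\theta>0$, independently of $x$ and of the initial state,*
$$E\zeta\lesssim ER+x^{-h_{i-1}}.$$

**Proof** Let $\sigma=\min\{\zeta,H\}$ for a finite $H$, and write $h=h_{i-1}$. Suppose a market in $F$ has $M=y$ before $\zeta$. Then $y>x$, and at most $i-1$ markets have $M>y$. By (U$_{i-1}$), this market moves after an expected time $\lesssim y^{-h}$.

Apply this to the initial profiles and to the later landings counted in Lemma 2(ii). The expected number of periods $t<\sigma$ in which some market in $F$ has $M\le\eta$ is
$$\lesssim x^{-h}+\sum_{\substack{y=\eta,\eta/2,\dots\\ y>x}}\big(y^{1/2}+y^{n-1/2}E\sigma\big)y^{-h}\lesssim x^{-h}+\eta^{n-1/2-h}E\sigma.$$
Fix $\eta$ so small that the second term, with its constant, is at most $E\sigma/2$.

From each of the other periods $t<\sigma$, Lemma 1(ii) shows that a ready period or $\zeta$ occurs in $[t,t+L]$ with probability at least $b$. Here we use that a market wiped out before $\zeta$ belongs to $F$. So the expected number of these other periods is at most $(L+1)(ER+1)/b$. Rearrange and let $H\to\infty$. ∎

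**Lemma 5** *For $1\le j\le r-1$, statements (U$_0$), …, (U$_{j-1}$) imply (U$_j$).*

**Proof** Lemmas 3 and 4 are available for all indices up to $j$, with a common $\theta$. Let $z=\kappa x^\gamma$, where $\kappa>0$ is small relative to $\theta$ and to the constants in those lemmas. By Lemma 1(i) we may assume that $x$ is small, so that $x\le z<\theta/k$.

Call a market *parked* if $T\le x$ and $M\le z$. For $i\ge1$, let $S_i$ be the set of live states in which $i$ markets have $T\ge kz$ and the others are parked. Let $S_0=\{A<x\}$. Put $V=\operatorname{vol}\{T<x,\ M\le z\}$, so that $V\gtrsim x^{1/2}z^{n-1}$ by (2).

We use the following observation twice. Suppose $i$ markets have $T\ge\theta$, one of them is wiped out, and the other $k-i$ are parked. Then
$$\Pr(\text{the wiped-out market parks and the next state is in }S_{i-1})\ge V/2. \tag{7}$$
Indeed, $A>z$, so parked markets stay put. The wiped-out market lands in $\{T<x,\ M\le z\}$ with probability $V$. Independently, by (3), the remaining $i-1$ markets keep $T\ge kz$ with probability at least $1/2$.

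First start in $S_i$ with $1\le i<j$, and define $\zeta$ and $R$ at level $z$. By (L$_i$) and Lemma 2(ii), $\Pr(\zeta\le t)\lesssim z^{1/2}+tz^{h_i}$. So $E\zeta\gtrsim z^{-h_i}$ for small $\kappa$. Since $h_{i-1}<h_i$, Lemma 4 gives $ER\gtrsim z^{-h_i}$, again for small $\kappa$.

The event in (7) triggers $\zeta$, so it can follow at most one ready period. With probability at least $(V/2)ER\gtrsim Vz^{-h_i}$, the process therefore reaches $S_{i-1}$ before any parked market moves. Iterating, it passes from $S_{j-1}$ to $S_0$ before any parked market moves with probability
$$\gtrsim\prod_{i=1}^{j-1}Vz^{-h_i}. \tag{8}$$

Now start as in (U$_j$). By (U$_{j-1}$) we may assume that exactly $j$ markets have $M>x$. The others are parked. Define $\zeta$ and $R$ at level $x$. By (7), (8) and (4), after any ready period the wiped-out market parks and stays put through $\tau(x)$ with probability
$$\gtrsim\prod_{i=0}^{j-1}x^{1/2}z^{n-1-h_i}\asymp x^{h_j}.$$
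If this happens, there is no further ready period, because that market has $T<\theta$. Hence $ER\lesssim x^{-h_j}$, and Lemma 4 gives $E\zeta\lesssim x^{-h_j}$.

In period $\zeta$, either $A<x$ or at most $j-1$ markets have $M>x$. An application of (U$_{j-1}$) completes the proof. ∎

Lemmas 3 and 5 prove Proposition 3.

## 4 Conclusions

When output is continuous, a benchmark based on average profit always leaves somebody dissatisfied. We have determined how much experimentation this sustains as trembles vanish. Under the market benchmark it is confined to one firm. Under the industry benchmark it occupies $\min\{k,r\}$ whole markets, and only the markets in excess of $r$ collude.

This asymmetry points in the same direction as the findings of Fatas et al. (2024), whose industry of three triopolies is below our threshold. Their experiment is not a test of our results, however, since it uses five outputs and rematches subjects every period.

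The analysis has limits. It assumes fixed markets, uniform experiments and the Walrasian cap on output. For $k\ge2$ it describes every limit point of the stationary distribution, but does not show that the limit is unique. Our bound on the approach to collusion is only doubly logarithmic in $\varepsilon$. By contrast, the bound that rules out collusion in small industries holds uniformly in $\varepsilon$.

## Appendix A. Fine grids

Let $\mu_{\varepsilon,g}$ be the stationary distribution when draws are uniform on $\{0,1/g,\dots,1\}$. For fixed $\varepsilon>0$, it converges weakly to $\mu_\varepsilon$ as $g\to\infty$.

To see this, use the same trembles in both processes and replace each draw $U$ by $\lfloor(g+1)U\rfloor/g$. The stationary state depends only on the finitely many draws made since all firms last trembled together.

Shifting output to a firm from a rival strictly raises its profit relative to the aspiration level. So the states in which some profit equals that level form a null set, which the continuous process almost surely avoids. For all large $g$, the same firms then redraw in both processes over these finitely many periods, and the states converge almost surely.

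Propositions 1 and 2 therefore describe the limit in which the grid is refined first and trembles vanish second. Oechssler (2002) and Fatas et al. (2024) let trembles vanish on a fixed grid.

## References

- Bouchaud, J.-P.: Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France* **2**, 1705–1713 (1992)
- Diaconis, P., Fulton, W.: A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* **49**, 95–119 (1991)
- Dixon, H.D.: Keeping up with the Joneses: competition and the evolution of collusion. *J. Econ. Behav. Organ.* **43**, 223–238 (2000)
- Fatas, E., Morales, A.J., Jaramillo-Gutiérrez, A.: Social aspiration reinforcement learning in Cournot games. *Econ. Theor.*, published online (2024)
- Grinfeld, M., Volkov, S., Wade, A.R.: Convergence in a multidimensional randomized Keynesian beauty contest. *Adv. Appl. Probab.* **47**, 57–82 (2015)
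- Kennerberg, P., Volkov, S.: Convergence in the $p$-contest. *J. Stat. Phys.* **178** (2020). arXiv:1812.00629
- Morales, A.J., Fernandez-de-Cordoba, G.: The Walrasian output beats the market. *Int. J. Game Theory* **41**, 209–212 (2012)
- Newton, J.: Stochastic stability on general state spaces. *J. Math. Econ.* **58**, 46–60 (2015)
- Oechssler, J.: Cooperation as a result of learning with aspiration levels. *J. Econ. Behav. Organ.* **49**, 405–409 (2002)
- Palomino, F., Vega-Redondo, F.: Convergence of aspirations and (partial) cooperation in the prisoner's dilemma. *Int. J. Game Theory* **28**, 465–488 (1999)
- Posch, M.: Win stay, lose shift or imitation – only the choice of peers counts. Working Paper 0109, Department of Economics, University of Vienna (2001)
- Vega-Redondo, F.: The evolution of Walrasian behavior. *Econometrica* **65**, 375–384 (1997)
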